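# Explicit Lattice Sample Sets of Covering Density $\exp(\tilde O(d^{1/3}))$, and the Trade-off Between Density and Trellis Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice sample sets give motion planners deterministic finite-time guarantees, at a cost proportional to the covering density of the lattice. For the lattices used so far, including $A_d^*$, this density is exponential in the dimension $d$. Far thinner lattices exist, but they come from averaging arguments. For every sufficiently large $d$, we construct in deterministic polynomial time a lattice covering of $\mathbb R^d$ with density $\exp(O(d^{1/3}\log^2 d))$. Its trellis size, which bounds the cost of finding nearby lattice points, obeys the same bound. We also prove that every lattice with at most $e^\omega$ trellis states, $\omega\ge1$, has density at least $\exp(\Omega(d/\omega^2)-O(\log d))$. For $\omega\ge C\log^2 d$ this is tight up to logarithmic factors in the exponent. In particular, the exponent $1/3$ is optimal for the product of density and trellis size. The results are asymptotic, and their constants are very large.

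## I. Introduction

Sampling-based planners replace a robot's free space by a graph on sampled configurations. Tsao, Solovey and Pavone [1] showed that well-placed samples provide a guarantee at finite running time, called $(\delta,\varepsilon)$-completeness: the graph contains a path within a factor $1+\varepsilon$ of the shortest path of clearance $\delta$. Their sufficient condition is that balls of a prescribed radius around the samples cover the configuration space. The number of samples is then proportional to the *covering density*, the average number of balls containing a point.

The rectangular grid has density about $2.07^d$, and the staggered grid of Dayan et al. [2] has density about $1.46^d$. Panasoff and Solovey [3] recast the problem in terms of lattices and introduced $A_d^*$, of density about $1.19^d$. They also used the fact that all lattice points have the same neighbor set up to translation, so that it need be computed only once. All three choices remain exponentially far from the volume bound of $1$.

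Much thinner lattices exist. Rogers [4] proved that density $d(\log d)^{O(1)}$ is attainable, and recent work reaches $O(d\log d)$, even for arbitrary convex bodies [5–7]. These proofs do not give efficient deterministic constructions. The classical explicit families have exponential density [8]. Dadush's deterministic algorithm for general norms guarantees density $3^d$ in time $2^{O(d)}$ [9]. The best published polynomial-time method we know takes a direct sum of blocks small enough for exhaustive search, which gives $\exp(d/\mathrm{polylog}\,d)$. See [10] for this method and [11] for the analogous bound for binary covering codes. Polar lattices have near-optimal *mean* squared distance [12], whereas completeness depends on the *worst* point.

A planner must also find the lattice points near a given configuration. Dynamic programming does this at a cost governed by the number of states in the lattice's trellis [13]. The relation between that number and packing quality was studied in [14]. Here we study its relation to covering density.

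**Contribution.** For all sufficiently large $d$, we prove the following.

- A lattice $T_d$ whose covering density and state complexity are both $\exp(O(d^{1/3}\log^2d))$ can be constructed in deterministic polynomial time (Theorem 1).
- It yields $(\delta,\varepsilon)$-complete sample sets whose local sample count is within that factor of the best possible for sets satisfying the covering condition (Theorem 2).
- Every lattice of density $\Theta$ and state complexity $S$ satisfies $\Theta S\ge\exp(\Omega(d^{1/3}))$. We determine the trade-off between $\Theta$ and $S$ up to logarithmic factors in the exponent, for $\ln S\ge C\log^2d$ (Theorem 3).

The exponent is notable for being below $1/2$. An analysis that models the rounding error by a Gaussian, and then chooses a ball holding most of its mass, loses a factor $\exp(\Omega(\sqrt d))$.

The construction uses several known ideas: lattices from random codes [15], derandomization by conditional expectations (applied to lattices in [9]), concatenation with Reed–Solomon codes [16, 17], and local codes on a graph [18]. Reusing one random seed throughout a level of a binary tree is in the spirit of Nisan's generator [19]. A similar balance produces the exponent $1/3$ for branching random walks [20].

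**Organization.** Section II states the problems, and Section III constructs $T_d$. Sections IV and V treat sample complexity and state complexity. Section VI explains how to generate neighbors, and Section VII discusses limitations.

## II. Preliminaries

We write $\mathcal B_r(y)$ for the closed Euclidean ball and $\mathcal B_r:=\mathcal B_r(0)$. Throughout, $d$ exceeds an absolute constant, and all implied constants are absolute.

### A. Roadmaps and completeness

A problem consists of a free space $\mathcal C_f\subseteq\mathbb R^d$, a start and a goal. A path is *$\delta$-clear* if the $\delta$-ball around each of its points lies in $\mathcal C_f$.

The roadmap of a sample set $\mathcal X$ and radius $r$ has the free samples, the start and the goal as vertices. Its edges are the free segments of length at most $r$ between them. The pair $(\mathcal X,r)$ is *$(\delta,\varepsilon)$-complete* if, for every problem with a $\delta$-clear solution, the roadmap contains a solution at most $1+\varepsilon$ times as long as the shortest $\delta$-clear one. A set is a *$\beta$-cover* if every point of $\mathbb R^d$ is within distance $\beta$ of it.

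**Lemma 1** ([1, 2], as stated in [3]). *Let*
$$\beta^*=\frac{\delta\varepsilon}{\sqrt{1+\varepsilon^2}},\qquad r^*=\Big(2+\frac2\varepsilon\Big)\beta^*.$$
*If $\mathcal X$ is a $\beta^*$-cover, then $(\mathcal X,r^*)$ is $(\delta,\varepsilon)$-complete.*

### B. Problem definition

For a full-rank lattice $\Lambda\subset\mathbb R^d$, let $\det\Lambda$ be the volume of a fundamental domain and $f_\Lambda$ the covering radius. The covering density is $\Theta(\Lambda):=\operatorname{vol}(\mathcal B_{f_\Lambda})/\det\Lambda$.

**Definition 1** (State complexity [13]). For a set $I$ of coordinates, let $\Lambda[I]$ consist of the lattice vectors supported on $I$. Define
$$S_I(\Lambda):=\big[\Lambda:\Lambda[I]\oplus\Lambda[I^c]\big],\qquad S(\Lambda):=\max_i S_{\{1,\dots,i\}}(\Lambda).$$

We use two elementary properties:
$$S(\Lambda)\le[\Lambda:\Lambda']\,S(\Lambda')\ \text{ for }\Lambda'\subseteq\Lambda,\qquad S_I(\Lambda)\le S(\Lambda)^2\ \text{ for an interval }I.\tag{1}$$
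The first holds because $\Lambda'[I]\subseteq\Lambda[I]$ for every $I$. For the second, the vectors that split into lattice vectors at both ends of $I$ form a subgroup of index at most $S(\Lambda)^2$, and they lie in $\Lambda[I]\oplus\Lambda[I^c]$.

**Problem 1** (Explicit covering). Construct, in deterministic time $d^{O(1)}$, a lattice of covering density as small as possible.

**Problem 2** (Trade-off). Find the least covering density attainable with a given state complexity.

### C. Energy

For $z\in\mathbb R^D$, define the *energy* $\xi(z):=\pi e\|z\|^2-D/2$. It is additive over disjoint groups of coordinates. The set $\{\xi\le0\}$ is the ball of radius $\rho_D:=\sqrt{D/(2\pi e)}$.

The function $e^{-\xi}$ is the density of a Gaussian vector $Z$, and $\xi(Z)$ is distributed as $(\chi_D^2-D)/2$. Stirling's formula gives $\operatorname{vol}\mathcal B_{\rho_D}\sim(\pi D)^{-1/2}$. Since $e^{-\xi}$ integrates to one,
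$$\operatorname{vol}\{\xi\le t\}=\operatorname{vol}(\mathcal B_{\rho_D})\,(1+2t/D)_+^{D/2}\le e^t.\tag{2}$$
We also use the chi-square tail bound [21, Example 2.11]:
$$\Pr(|\xi(Z)|\ge t)\le2e^{-t^2/(2D)}\qquad(0<t<D/2).\tag{3}$$

## III. Explicit lattice coverings

In a direct sum of coverings, each summand must stay within its own share of the squared distance, so the density loses a factor for each summand. We therefore want few, large summands.

We build each summand, of dimension $D$, as a binary tree. Adjacent nodes share labels of about $\sqrt D$ bits, which is enough to let one subtree compensate for the energy fluctuations of another. A tree covers any given point after a random shift, and one short shift per level suffices for all trees at once. Finally, we add all these shifts to the lattice. Ignoring logarithms, the summands contribute $d/D$ to $\ln\Theta$ and the shifts contribute $\sqrt D$. The two terms balance at $D=d^{2/3}$.

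Fix the following parameters:

- $\tau:=d^{-11}$ and $\kappa:=d^{-10}$;
- $q$, the least prime exceeding $d^{10^9}$;
- an integer $\ell\in[400\ln q,\,401\ln q]$;
- a prime $p\in(\ell,2\ell]$.

Thus $q=d^{O(1)}$ and $\ell=O(\log d)$. A *block* is a group of $\ell$ coordinates.

### A. Blocks

**Lemma 2** (Block lattice). *There are lattices $L_0\subset L\subset\mathbb R^\ell$ and a scale $\sigma\in[q/150,q/6]$ with the following properties.*

1. *We have $\det L_0=\sqrt q$ and $L/L_0\cong\mathbb F_q$. Denote the cosets by $L_u$, $u\in\mathbb F_q$.*
2. *We have $pq\mathbb Z^\ell\subseteq\sigma L_0\subset\sigma L\subseteq\mathbb Z^\ell$. Bases of $\sigma L_0$ and $\sigma L$ can be computed in deterministic time $d^{O(1)}$.*
3. *Every nonzero vector of $L$ is longer than $t_0:=\sqrt\ell/10$.*
4. *Let $F\ge0$ be a nonincreasing, left-continuous function of $\|v\|$ that vanishes for $\|v\|>2\sqrt\ell$. For every $u$,*
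$$\Big|\sum_{v\in L_u\setminus\{0\}}F(\|v\|)-q^{-1/2}\!\int_{\mathbb R^\ell}\!F\Big|\le q^{-1}\!\int_{\mathbb R^\ell}\!F+q^6F(t_0)+2^{-\ell}F(0).\tag{4}$$

*Proof.* **A lattice without short vectors.** At most $\operatorname{vol}\mathcal B_{1.5\sqrt\ell}<7^\ell$ integer vectors have norm at most $\sqrt\ell$. Choose an integer $a$ with $7^\ell\le p^a\le8^\ell$.

Choose $g_1,\dots,g_\ell\in\mathbb F_p^a$ in order, so that $\sum_jx_jg_j\ne0$ for each such vector $x\neq0$. This is possible because a vector whose last nonzero coordinate is $i$ forbids exactly one value of $g_i$. Put
$$M:=\Big\{x\in\mathbb Z^\ell:\sum_jx_jg_j=0\Big\}.$$
Then $p\mathbb Z^\ell\subseteq M$ and $\det M\le8^\ell$, and all nonzero vectors of $M$ are longer than $\sqrt\ell$. Reduction modulo $q$ maps $M$ onto $\mathbb F_q^\ell$ with kernel $qM$. It is therefore injective on $M\cap\mathcal B_{q\sqrt\ell/3}$.

**A random code.** Let $k:=1700$, and let $G$ be a uniformly random $(k+1)\times\ell$ matrix over $\mathbb F_q$. For $u\in\mathbb F_q$ and an integer $0\le Q\le q^2\ell/9$, let $Y_{u,Q}$ count the nonzero $c\in\mathbb F_q^{k+1}$ such that $c_{k+1}=u$ and $cG$ is the residue of a point of $M\cap\mathcal B_{\sqrt Q}$. Its mean is
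$$\mu_{u,Q}=(q^k-\mathbf 1_{u=0})\,q^{-\ell}\,|M\cap\mathcal B_{\sqrt Q}|.$$
The vectors $cG$ and $c'G$ are independent unless $c$ and $c'$ are proportional. Hence $\operatorname{Var}Y_{u,Q}\le q\mu_{u,Q}$. There are at most $q^4$ pairs $(u,Q)$, so
$$\mathbb E\sum_{u,Q}\frac{(Y_{u,Q}-\mu_{u,Q})^2}{\mu_{u,Q}}\le q^5.$$

**Derandomization.** Fix the columns $G_i$ one at a time, without increasing the conditional expectation of this sum. There are $q^{k+1}$ choices per column. To evaluate the conditional expectation, it suffices to compute, for all $c,c',Q$,
$$\sum_{x,x'\in M\cap\mathcal B_{\sqrt Q}}\ \prod_{i=1}^\ell\Pr\big(cG_i\equiv x_i,\ c'G_i\equiv x_i'\big),$$
with probabilities conditioned on the columns already fixed. Dynamic programming over $i$ computes this sum, keeping track of $\sum x_jg_j$, $\sum x_j'g_j$ and the two partial squared norms. It has at most $8^{2\ell}(Q+1)^2=q^{O(1)}$ states. We obtain a matrix $G$ such that, for all $u$ and $Q$,
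$$|Y_{u,Q}-\mu_{u,Q}|\le q^{5/2}\sqrt{\mu_{u,Q}}\le\mu_{u,Q}/q+q^6.\tag{5}$$

**The lattices.** Define $\sigma$ by $\sigma^\ell=q^{\ell-k-1/2}\det M$. Since $(k+\frac12)\ln q/\ell\in[4,5]$, we have $\sigma\in[q/150,q/6]$.

Put $V(t):=\operatorname{vol}(\mathcal B_t)/\sqrt q$. For $t_0\le t\le2\sqrt\ell$, take $Q=\lfloor\sigma^2t^2\rfloor$. The covering radius of $M$ is at most $\ell^{3/2}$, so comparing lattice points with their Voronoi cells gives
$$\mu_{u,Q}=(1+O(\ell^2/q))\,V(t).$$
Also $V(t_0)\le(t_0/\rho_\ell)^\ell\le2^{-\ell}\le q^{-200}$. The first inequality in (5) therefore forces $Y_{u,Q}=0$ at $t=t_0$. In particular, $G$ has full rank.

Let $\sigma L_u$ consist of the points of $M$ whose residue is $cG$ for some $c$ with $c_{k+1}=u$, and let $L:=\bigcup_uL_u$. Then $Y_{u,Q}$ is the number of nonzero points of $L_u$ in $\mathcal B_t$, and properties 1–3 follow.

This number differs from $V(t)$ by at most $q^{-1/2}V(t)+q^6$ when $t_0\le t\le2\sqrt\ell$, and by at most $2^{-\ell}$ when $t<t_0$. Write $F$ as a mixture of indicators of balls. The mixture has total weight $F(0)$, with weight $F(t_0)$ on radii at least $t_0$. Integrating the two estimates gives (4). ∎

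We next show that the distances from a random point to the cosets are nearly pairwise independent. For $j\in\tau\mathbb Z$ with $|j|\le(\ln q)/100$, define the shell
$$\Omega_j:=\{z\in\mathbb R^\ell:j-\tau<\xi(z)\le j\},$$
and let $\Omega$ be the union of these shells.

Set $E_y(u):=j$ if exactly one $x\in L_u$ satisfies $y-x\in\Omega$, and this $x$ satisfies $y-x\in\Omega_j$. Otherwise set $E_y(u):=\infty$. Let $g$ be the law of $\xi(Z)$ in dimension $\ell$, rounded up to $\tau\mathbb Z$.

**Lemma 3** (Block statistics). *Let $y$ be uniform modulo $L_0$. The probability $P_j:=\Pr(E_y(u)=j)$ does not depend on $u$. For all shell indices $j,j'$ and all $u\ne u'$,*
$$P_j\ge q^{-0.55},\qquad\Pr\big(E_y(u)=j,\ E_y(u')=j'\big)\le(1+\tau)P_jP_{j'}.$$
*The measure $\gamma(j):=\sqrt q\,e^{-j}P_j$ satisfies $\gamma\le g$ and has total mass at least $1-3\tau$.*

*Proof.* Independence of $u$ follows by translation. By (2), $\Omega$ lies in a ball $\mathcal B_R$ with $R\le\sqrt\ell/4$ and volume at most $q^{0.01}$. In the range of the shells, the derivative of the volume in (2) is at least $e^{-2|t|}/\ell$. Hence $\operatorname{vol}\Omega_j\ge q^{-0.03}$.

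For $r,r'\le R$, apply (4) to $F(\|v\|)=\operatorname{vol}(\mathcal B_r\cap\mathcal B_{r'}(v))$. Here $\int F=\operatorname{vol}\mathcal B_r\operatorname{vol}\mathcal B_{r'}\le q^{0.02}$. When $\|v\|=t_0$, the intersection lies in a ball of squared radius $R^2-t_0^2/4\le\frac{24}{25}R^2$. Thus $F(t_0)\le e^{-\ell/50}q^{0.01}\le q^{-7.99}$, and the error in (4) is at most $2q^{-0.98}$.

Each shell is a difference of two balls. Combining four such estimates gives, for every $u$,
$$\sum_{v\in L_u\setminus\{0\}}\operatorname{vol}\big(\Omega_j\cap(\Omega_{j'}+v)\big)\le(1+q^{-0.4})\frac{\operatorname{vol}\Omega_j\operatorname{vol}\Omega_{j'}}{\sqrt q},$$
because the main term is at least $q^{-0.56}$.

Put $\pi_j:=\operatorname{vol}\Omega_j/\sqrt q$. This is the expected number of $x\in L_u$ with $y-x\in\Omega_j$. By the last display, for any $u,u'$, the expected number of pairs of distinct points $x\in L_u$, $x'\in L_{u'}$ with $y-x\in\Omega_j$ and $y-x'\in\Omega_{j'}$ is at most $(1+q^{-0.4})\pi_j\pi_{j'}$. Taking $u=u'$ and summing over $j'$ yields
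$$(1-2q^{-0.49})\pi_j\le P_j\le\pi_j.$$
This proves the lower bound on $P_j$. Taking $u\ne u'$ proves the bound on the joint probability.

Finally, $e^{-\tau}g(j)\le e^{-j}\operatorname{vol}\Omega_j\le g(j)$. By (3) with $t=(\ln q)/200$, we have $\Pr(Z\notin\Omega)\le2d^{-30}$. The claims about $\gamma$ follow. ∎

### B. Nodes

Fix an integer $b\ge1$, and put $m:=30b$ and $n:=m\ell$. Assume that $n\le d$. A *node* consists of $m$ blocks.

For $w\in\mathbb F_q^m$, consider the $18b$ sums $\sum_{i=1}^mi^jw_i$ with $0\le j<18b$. Call $w$ a *word* if the first $12b$ sums vanish. Divide the other $6b$ sums into three *labels*,
$$\operatorname{left}(w),\ \operatorname{right}(w),\ \operatorname{top}(w)\in\mathbb F_q^{2b}.$$
A *class* is the set of words with three prescribed labels. Invertibility of Vandermonde matrices gives three facts:

- Every class has $q^{12b}$ words.
- Any $12b$ coordinates of a uniformly random word in a class are jointly uniform.
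- Distinct words agree in fewer than $18b$ coordinates.

For $y=(y_1,\dots,y_m)\in\mathbb R^n$, define $E_y(w):=\sum_iE_{y_i}(w_i)$. Let $\Gamma:=\gamma^{*m}$ be the $m$-fold convolution of $\gamma$. Its mass is at least $1-3m\tau\ge1-\kappa$.

**Lemma 4** (Node statistics). *Let $y$ be uniform modulo $L_0^m$. In any class, the expected number of words of energy $s\in\tau\mathbb Z$ is*
$$\mu(s):=q^{-3b}e^s\Gamma(s).$$
*For any two classes, possibly equal, the expected number of ordered pairs of distinct words from these classes with energies $s$ and $s'$ is at most $(1+\kappa)\mu(s)\mu(s')$.*

*Proof.* The blocks are independent, so a word has energy $s$ with probability $q^{-m/2}e^s\Gamma(s)$. Multiplying by $q^{12b}$ gives $\mu(s)$.

Suppose that $w$ and $w'$ agree in $z$ coordinates. Apply Lemma 3 to each block, using $P_j\le q^{0.55}P_j^2$ where they agree. This gives
$$\Pr\big(E_y(w)=s,\ E_y(w')=s'\big)\le(1+\tau)^mq^{0.55z}\Pr(E_y(w)=s)\Pr(E_y(w')=s').$$
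For fixed $w$ and $1\le z<18b$, the fraction of a class that agrees with $w$ in exactly $z$ coordinates is at most $m^zq^{-\min(z,12b)}\le m^zq^{-2z/3}$. The expected number of pairs is therefore at most
$$(1+\tau)^m\sum_{z\ge0}(mq^{-0.1})^z\,\mu(s)\mu(s')\le(1+\kappa)\mu(s)\mu(s').\qquad∎$$

### C. Trees

Let $\mathcal T_0:=\mathbb F_q^b\times\{0\}^b$, with $\operatorname{top}(a):=a$. For $h\ge1$, let $\mathcal T_h$ consist of the triples $(a,a',w)$ in which $a,a'\in\mathcal T_{h-1}$, $w$ is a word, and
$$\operatorname{left}(w)=\operatorname{top}(a),\qquad\operatorname{right}(w)=\operatorname{top}(a').$$
The top label of the triple is $\operatorname{top}(w)$.

For $h\ge1$, an element of $\mathcal T_h$ is determined by its words at the $2^h-1$ nodes of a complete binary tree. We regard $\mathcal T_h$ as a linear code of length $m(2^h-1)$. The recursion $\dim\mathcal T_h=2\dim\mathcal T_{h-1}+14b$ gives
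$$\dim\mathcal T_h=15b(2^h-1)+b.$$
Requiring the top label to lie in $U:=\mathbb F_q^{b+1}\times\{0\}^{b-1}$ lowers the dimension by $b-1$.

Define the *tree lattice*, of dimension $D_h:=n(2^h-1)$, by
$$\Lambda_{b,h}:=\bigcup_{u\in\mathcal T_h,\ \operatorname{top}(u)\in U}\ \prod_iL_{u_i}.$$
Since $\det L_0=\sqrt q$, we have $\det\Lambda_{b,h}=1/q$.

**Lemma 5** (One shift per level). *Assume that $h\ge1$ and $D_h\le\min(d,bn)$. Let $t_1,\dots,t_h$ be independent and uniform on a fundamental domain of $L_0^m$. Let $\bar t\in\mathbb R^{D_h}$ equal $t_i$ at every node of height $i$. Then, for every $y\in\mathbb R^{D_h}$,*
$$\Pr\big(\operatorname{dist}(y+\bar t,\Lambda_{b,h})>\rho_{D_h}\big)\le3d^{-2}.$$

*Proof.* At each node, measure energies from the corresponding part of $y+\bar t$. For a subtree of height $i$, the energy $E(a)$ of $a\in\mathcal T_i$ is the sum of the energies of its words. It suffices to find $a\in\mathcal T_h$ with $\operatorname{top}(a)\in U$ and $E(a)\le0$. Such an element gives a lattice point $x$ with $\xi(y+\bar t-x)\le0$.

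**Lists.** Put $\Gamma_i:=\Gamma^{*(2^i-1)}$. Call $A\subseteq\mathcal T_i$ a *list* for a subtree if its elements have finite energies and distinct top labels, and if
$$\nu_A(s):=q^{-b}e^{-s}\,|\{a\in A:E(a)=s\}|\le\Gamma_i(s)\quad\text{for all }s.$$
Its *deficit* is $1-\sum_s\nu_A(s)\ge0$.

We claim that every subtree of height $i$ has a list, depending only on $t_1,\dots,t_i$, with expected deficit at most
$$2(2^i-1)\sqrt\kappa\le d^{-4}.\tag{6}$$
At height zero, take $A=\mathcal T_0$. All its energies are zero, and so is its deficit.

**Candidates.** At a node of height $i\ge1$, condition on $t_1,\dots,t_{i-1}$. This fixes the lists $A,A'$ of the two children. The node's own part of $y+\bar t$ is still uniform modulo $L_0^m$.

Call $(a,a',w)\in\mathcal T_i$ a *candidate* if $a\in A$ and $a'\in A'$. The top labels within each list are distinct, so distinct candidates have distinct words $w$. Put
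$$\psi:=\nu_A*\nu_{A'}*\Gamma\le\Gamma_i.$$
The mass of $\psi$ is at least $1-\kappa$ minus the sum of the two deficits. No independence between $A$ and $A'$ is needed, which is why the shifts can be shared.

By Lemma 4, the expected number of candidates with energy $s$ and a given top label is
$$\sum_{a\in A,\,a'\in A'}\mu\big(s-E(a)-E(a')\big)=q^{-b}e^s\psi(s).\tag{7}$$
The expected number of ordered pairs of distinct candidates, with prescribed energies and top labels, is at most $1+\kappa$ times the product of the two means. Consequently, if $W$ counts the candidates whose energy and top label lie in a prescribed set, then
$$\operatorname{Var}W\le\kappa(\mathbb EW)^2+\mathbb EW.\tag{8}$$

**The next list.** Let $W_s$ count all candidates of energy $s$. Its mean is $\bar W_s=q^be^s\psi(s)$. Put $K:=\frac12b\ln q$, and proceed in three steps.

1. Keep only the candidates with energy in $[-K,K]$.
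2. Delete each one that shares its top label with another of these. Let $N_s$ count the deleted candidates of energy $s$.
3. For each $s$, discard any remaining candidates of energy $s$ beyond the first $\lfloor\bar W_s\rfloor$.

The result is a list. For $|s|\le K$, its number of elements of energy $s$ is at least
$$\bar W_s-1-|W_s-\bar W_s|-N_s.$$
By (8), $\mathbb E|W_s-\bar W_s|\le\sqrt\kappa\,\bar W_s+\kappa^{-1/2}$. By (7) and the pair bound,
$$\mathbb EN_s\le2\bar W_s\sum_{|s'|\le K}q^{-b}e^{s'}\psi(s')\le2q^{-b/2}\bar W_s.$$

There are at most $d/\tau$ energy values in $[-K,K]$, and for each the weight $q^{-b}e^{-s}$ is at most $q^{-b/2}$. So the expected mass of the new list falls short of the mass of $\psi$ by at most
$$\sum_{|s|>K}\Gamma_i(s)+\sqrt\kappa+2q^{-b/2}+\frac d\tau\,(1+\kappa^{-1/2})\,q^{-b/2}.\tag{9}$$

To bound the first term, recall that $\gamma\le g$. Rounding adds at most $d\tau\le\frac12$ to the total energy. Moreover $2K\le D_i\le30b^2\ell$. By (3), the first term is at most $2\exp(-(K-1)^2/(2D_i))\le\kappa$.

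Hence (9) is at most $2\sqrt\kappa-\kappa$. The conditional expected deficit is thus at most the sum of the children's deficits plus $2\sqrt\kappa$. This proves (6) by induction.

**The root.** By (6) and Markov's inequality, with probability at least $1-2d^{-2}$ both children of the root have deficit at most $d^{-2}$. In that event, $\psi$ has mass at least $1-3d^{-2}$.

The measure $\psi$ is dominated by the probability measure $g^{*(D_h/\ell)}$. By (2), the latter gives $[-1,0]$ mass at least
$$\Pr\big(-1\le\xi(Z)\le-\tfrac12\big)=\Omega(D_h^{-1/2})=\Omega(d^{-1/2}).$$
Therefore $\psi([-1,0])\ge1/d$.

Let $W$ count the root's candidates with energy in $[-1,0]$ and top label in $U$. By (7), $\mathbb EW\ge q/(ed)$. By (8) and Chebyshev's inequality, $\Pr(W=0)\le\kappa+ed/q\le d^{-2}$. ∎

### D. From trees to a covering

Let $H$ be the largest height with $D_H\le\min(d,bn)$. Then $H=O(\log d)$ and $D_H\ge\frac13\min(d,bn)$. Fill the $d$ coordinates as follows.

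1. Greedily use lattices $\Lambda_{b,h}$ with $h\le H$, largest first. Each height below $H$ occurs at most twice, and fewer than $n$ coordinates remain.
2. If at least $30\ell$ coordinates remain, use one lattice $\Lambda_{b',1}$, with the largest $b'<b$ that fits.
3. On each of the fewer than $30\ell$ remaining coordinates, use $\alpha\mathbb Z$, where $\alpha:=\lfloor\sigma/4\rfloor/\sigma\in[\frac15,\frac14]$.

Let $\Phi_b$ be the direct sum. Order the nodes of each tree in post-order, so that every subtree occupies an interval of coordinates.

For $t=(t_1,\dots,t_H)\in\mathbb R^{nH}$, let $\iota(t)\in\mathbb R^d$ equal $t_i$ at every node of height $i$. The node from step 2 receives the first $30b'$ blocks of $t_1$, and the coordinates from step 3 receive zero. The map $\iota$ is linear and sends $L_0^{mH}$ into $\Phi_b$.

**Lemma 6** (Forest). *For $b\ge1$ with $30b\ell\le d$, the following hold.*

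1. *$\ln(1/\det\Phi_b)=O(d/b^2+\log^2d)$.*
2. *If $t$ is uniform modulo $L_0^{mH}$, then $\Pr(\operatorname{dist}(y+\iota(t),\Phi_b)>\rho_d)\le1/d$ for every $y\in\mathbb R^d$.*
3. *$\ln S(\Phi_b)=O(b\log^2d)$.*

*Proof.* There are $O(d/(bn)+\log d)$ trees. Each contributes $\ln q\le\ell$ to $\ln(1/\det\Phi_b)$, and step 3 contributes $O(\ell)$. This proves the first claim.

There are at most $d/30$ trees. By Lemma 5 and a union bound, with probability at least $1-1/d$ each of them has a lattice point whose error has energy at most zero. Rounding to $\alpha\mathbb Z$ has error at most $1/8<\rho_1$. Additivity of energy gives the second claim.

For the third claim, a cut between summands has one state. For a cut inside a tree, choose a block that contains or borders the cut, and let $v$ be its node. Consider the sublattice on which the words at $v$ and all its ancestors vanish, and the chosen block lies in $(pq/\sigma)\mathbb Z^\ell$. Its index is at most $q^{mH}(pq)^\ell=\exp(O(b\log^2d))$.

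In this sublattice, every subtree hanging from $v$ or from the path above it has top label zero, and lies on one side of the cut. Setting either side to zero therefore preserves all constraints. The sublattice splits at the cut, so its index bounds the number of states. ∎

**Theorem 1** (Explicit covering). *For every sufficiently large $d$, there is a lattice $T_d\subset\mathbb R^d$ of covering radius at most $R_d:=(1+1/d)\rho_d$ such that*
$$\Theta(T_d),\quad\frac1{\det T_d},\quad S(T_d)\ \le\ \exp\big(O(d^{1/3}\log^2d)\big).$$
*An integer basis of a rescaled copy of $T_d$ can be computed in deterministic time $d^{O(1)}$.*

*Proof.* Take $b:=\lceil d^{1/3}/\ell\rceil$, and define
$$T_d:=\Phi_b+\iota\big(d^{-2}L_0^{mH}\big).$$
This lattice contains $\Phi_b$ with index at most $d^{2nH}=\exp(O(d^{1/3}\log^2d))$. Lemma 6 and (1) give the bounds on $1/\det T_d$ and $S(T_d)$.

Fix any $y\in\mathbb R^d$. By Lemma 6, there are $t$ and $x\in\Phi_b$ with $\|y+\iota(t)-x\|\le\rho_d$. Round $t$ to a nearest point $t'\in d^{-2}L_0^{mH}$. Since $L_0\supseteq(pq/\sigma)\mathbb Z^\ell$, each block moves by at most $150\ell^{3/2}/d^2$. Hence
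$$\|\iota(t-t')\|\le150\,\ell\sqrt d/d^2\le\rho_d/d.$$
The point $x-\iota(t')\in T_d$ is therefore within $R_d$ of $y$. By (2), $\operatorname{vol}\mathcal B_{R_d}\le e$, so $\Theta(T_d)\le e/\det T_d$.

Finally, $d^2\sigma T_d\subseteq\mathbb Z^d$. Lemma 2 and linear algebra over $\mathbb F_q$ give a generating set in polynomial time, and its Hermite normal form gives a basis. ∎

## IV. Sample complexity

Panasoff and Solovey [3] measure a sample set by the number $|\mathcal X\cap\mathcal B_{r^*}|$ and by the collision-check complexity $CC_{\mathcal X}:=\sum_{x\in\mathcal X\cap\mathcal B_{r^*}}\|x\|$. Density controls only the average count in a ball, so these quantities need a separate argument.

**Theorem 2** (Sample complexity). *For sufficiently large $d$ and all $\delta,\varepsilon>0$, let $\mathcal X:=(\beta^*/R_d)\,T_d$. Then $(\mathcal X,r^*)$ is $(\delta,\varepsilon)$-complete, and*
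$$\sup_y|\mathcal X\cap\mathcal B_{r^*}(y)|\le\exp\big(O(d^{1/3}\log^2d)\big)\Big(2+\frac2\varepsilon\Big)^d.$$
*The same bound holds for $CC_{\mathcal X}/r^*$. For every $\beta^*$-cover, the supremum is at least $(2+2/\varepsilon)^d$.*

*Proof.* Completeness follows from Lemma 1 and Theorem 1. A $\beta^*$-cover has lower asymptotic density at least $1/\operatorname{vol}\mathcal B_{\beta^*}$. Averaging over $y$ in large cubes gives the last assertion.

For the upper bound, put $\phi_\theta(z):=\theta^{-D}e^{-\xi(z/\theta)}$ in dimension $D$. Write $\Lambda^\vee$ for the dual lattice. For $\theta\ge2$, Poisson summation gives
$$\det\Lambda\sum_{x\in\Lambda}\phi_\theta(x-y)\le\sum_{\zeta\in\Lambda^\vee}e^{-4\pi\|\zeta\|^2/e}=\det\Lambda\sum_{x\in\Lambda}\phi_2(x)=:\Psi(\Lambda).\tag{10}$$
The dual expression shows that $\Psi$ is multiplicative over direct sums and does not increase on passing to a superlattice. It also shows that $\Psi(\alpha\mathbb Z)\le2$.

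In dimension $\ell$, we have $\phi_2(0)=(e/4)^{\ell/2}\le q^{-70}$. By (4), the points of $L_0\cap\mathcal B_{2\sqrt\ell}$ contribute at most $q^{-1/2}+2/q$ to $\sum_x\phi_2(x)$. Lattice points are more than $t_0$ apart, so a packing argument bounds the remaining contribution by
$$\sum_{j\ge2}(20j+21)^\ell e^{-2j^2\ell}\le1/q.$$
Thus $\Psi(L_0)\le1+3q^{-1/2}$.

The lattice $T_d$ contains a full-rank direct sum of copies of $L_0$ and fewer than $30\ell$ copies of $\alpha\mathbb Z$. Hence $\Psi(T_d)=d^{O(1)}$. Since $\phi_\theta\ge\theta^{-d}$ on $\mathcal B_{\theta\rho_d}$, inequality (10) gives
$$|T_d\cap\mathcal B_{\theta\rho_d}(y)|\le d^{O(1)}\theta^d/\det T_d.$$
Take $\theta=(2+2/\varepsilon)(1+1/d)$ and apply Theorem 1. Finally, $CC_{\mathcal X}\le r^*|\mathcal X\cap\mathcal B_{r^*}|$. ∎

**Discussion.** The estimate for $A_d^*$ in [3] has main term about $1.19^d(2+2/\varepsilon)^d$, plus a discrepancy term. Theorem 2 removes the exponential overhead and has no discrepancy term.

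For large $\varepsilon$, we can also compare with sample sets that are not covers. By [1, Theorem 1], as $\delta\to0$, every complete sample set for the unit cube has $\Omega((\rho_d/\delta)^d)$ points. The set in Theorem 2 has $(1+o(1))(R_d/\beta^*)^d/\det T_d$ points there. For $\varepsilon\ge d^{1/3}$, and in particular when only feasibility is required, the ratio is $\exp(O(d^{1/3}\log^2d))$. The corresponding gap in [2] is about $1.46^d$.

## V. State complexity

We now show that the balance in Section III is forced for every lattice with a small trellis.

**Theorem 3** (Density versus state complexity). *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $d$.*

1. *If $\omega\ge1$ and a lattice $\Lambda\subset\mathbb R^d$ has $S(\Lambda)\le e^\omega$, then*
$$\ln\Theta(\Lambda)\ge c\,d/\omega^2-\ln d-1.$$
2. *If $\omega\ge C\log^2d$, then some lattice $\Lambda\subset\mathbb R^d$ has $S(\Lambda)\le e^\omega$ and*
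$$\ln\Theta(\Lambda)\le C\big(d\log^4d/\omega^2+\log^2d\big).$$

*In particular, every lattice satisfies $\Theta(\Lambda)S(\Lambda)\ge\exp(\Omega(d^{1/3}))$.*

*Proof.* **Lower bound.** Scale so that $\det\Lambda=1$, and let $X$ be uniform on the Voronoi cell $\mathcal V(\Lambda)$. Its relative entropy with respect to $Z$ is
$$\mathrm{KL}(X\|Z)=\mathbb E\,\xi(X)\le\frac d2\Big(\frac{f_\Lambda^2}{\rho_d^2}-1\Big).\tag{11}$$

Let $I$ be an interval of $D:=\lceil C_0\omega^2\rceil$ coordinates. If the absolute constant $C_0$ is large enough, the central limit theorem gives
$$\Pr(\xi(Z_I)\le-\omega-3)\ge0.4,\qquad\Pr(\xi(Z_I)\le\omega+3)\le0.6.$$
Put $a:=\det\Lambda[I]$ and $a':=\det\Lambda[I^c]$. By (1), $aa'=S_I(\Lambda)\le e^{2\omega}$. Since
$$\mathcal V(\Lambda)\subseteq\mathcal V(\Lambda[I])\times\mathcal V(\Lambda[I^c]),$$
the marginal $X_I$ is supported on a set of volume $a$ and has density at most $a'$. One of two cases holds.

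- If $a\le e^\omega$, then $Z_I$ lies in that set with probability at most $0.6+ae^{-\omega-3}\le0.65$.
- If $a'\le e^\omega$, then (2) gives $\Pr(\xi(X_I)\le-\omega-3)\le a'e^{-\omega-3}\le0.05$.

In both cases the total variation distance between $X_I$ and $Z_I$ is at least $0.35$. Pinsker's inequality gives $\mathrm{KL}(X_I\|Z_I)\ge1/5$.

Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. Hence $\mathrm{KL}(X\|Z)\ge\frac15\lfloor d/D\rfloor$. Using (11) and $\operatorname{vol}\mathcal B_{\rho_d}\ge1/d$, we get
$$\ln(d\,\Theta(\Lambda))\ge\frac d2\ln\frac{f_\Lambda^2}{\rho_d^2}\ge\frac d2\ln\Big(1+\frac{2\lfloor d/D\rfloor}{5d}\Big)\ge\frac{\lfloor d/D\rfloor}{10}.$$
This proves the first claim. For the product bound, either $\ln S(\Lambda)>d^{1/3}$, or the first claim applies with $\omega=d^{1/3}$.

**Upper bound.** Take $b:=\lfloor\min(\sqrt d,\ c_0\omega/\log^2d)\rfloor$ for a small absolute constant $c_0$. If $C$ is large enough, then $b\ge1$. We complete $\Phi_b$ to a covering by the argument of Rogers [4].

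Averaging Lemma 6 over $y$ shows that the points within $\rho_d$ of $\Phi_b$ form a set $A$ of measure at least $1-1/d$ in the torus $\mathbb R^d/\Phi_b$. The sets $A$ and $y-A$ then meet for every $y$. Thus $\Phi_b$ and all its superlattices have covering radius at most $2\rho_d$.

Suppose that a superlattice $\Lambda$ leaves a fraction $\eta$ of space uncovered at radius $r$. For uniformly random $v$, the set $\Lambda\cup(\Lambda+v)$ leaves an expected fraction $\eta^2$ uncovered. Choose $v$ doing at least this well, and round it to a nearest $v'\in d^{-2}\Lambda$. The lattice $\Lambda+\mathbb Zv'$ contains $\Lambda$ with index at most $d^2$. It leaves a fraction at most $\eta^2$ uncovered at radius $r+2\rho_d/d^2$.

After $\lceil3\log_2d\rceil$ steps, we have a lattice $\Lambda$ containing $\Phi_b$ with index $\exp(O(\log^2d))$. Its uncovered fraction at radius $(1+\frac1{2d})\rho_d$ is at most $2^{-d^3}$.

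If some $y$ were farther than $R_d$ from $\Lambda$, all of $y+\mathcal V(\Lambda)/(4d)$ would be uncovered at that radius. This set has measure $(4d)^{-d}>2^{-d^3}$ in the torus, a contradiction. So $f_\Lambda\le R_d$. Lemma 6 and (1) now give
$$\ln S(\Lambda)=O(b\log^2d),\qquad\ln\Theta(\Lambda)=O(d/b^2+\log^2d).$$
The first quantity is at most $\omega$ when $c_0$ is small enough. ∎

**Discussion.** The lower bound holds in every orthonormal coordinate system, because $\Theta$ is invariant under rotation. Together with Theorem 1, it gives
$$\min_\Lambda\ \Theta(\Lambda)S(\Lambda)=\exp\big(d^{1/3+o(1)}\big),$$
and $T_d$ attains this order.

At the thin end of the trade-off, lattices of density $\exp(O(\log^2d))$ exist with $\exp(O(\sqrt d\log d))$ states. Every lattice of that density needs $\exp(\Omega(\sqrt d/\log d))$ states.

## VI. Algorithmic implications

The planner of [3] lists the neighbors of the origin once, and translates this list to each vertex it expands. The state complexity of $T_d$ lets us produce the list efficiently.

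**Corollary 1** (Neighbor generation). *Let $\Lambda:=d^2\sigma T_d\subseteq\mathbb Z^d$, and let $y$ and $r^2$ be rational with polynomial bit length. A point of $\Lambda$ closest to $y$ can be found in deterministic time $\exp(O(d^{1/3}\log^2d))$. After this computation, $\Lambda\cap\mathcal B_r(y)$ can be listed in time $d^{O(1)}$ per point.*

*Proof.* The lattice contains $\Pi\mathbb Z^d$, where $\Pi:=d^2pq\lfloor\sigma/4\rfloor=d^{O(1)}$. The possible completions of a prefix $(x_1,\dots,x_i)$ of a lattice vector depend only on its class modulo $\Lambda[\{1,\dots,i\}]$. There are at most $S(T_d)$ such classes, and Hermite normal forms give canonical representatives in polynomial time. The next class depends only on the current class and on $x_{i+1}\bmod\Pi$.

Backward dynamic programming therefore computes, for every class, the least squared error of a completion, in total time $S(T_d)\,d^{O(1)}$. This gives a closest point.

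To list the points in the ball, run a depth-first search over prefixes, extending a prefix only if its best completion stays in the ball. For each residue modulo $\Pi$, the admissible next coordinates are consecutive terms of an arithmetic progression. The search has depth $d$ and no dead ends. ∎

## VII. Limitations and future work

**Practical dimensions.** The constants were chosen to shorten the proofs, and the polynomial in Theorem 1 has enormous degree. We do not claim that $T_d$ improves on $A_d^*$ in the dimensions of current robots. Trees of small lattices, optimized numerically, may be worth testing there.

**Polynomial density.** Theorem 3 restricts lattices with small trellises. It does not rule out a deterministic polynomial-time construction of density $d^{O(1)}$ by other means, and we have not achieved one. Nor does it rule out closest-point algorithms that avoid the trellis.

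**The covering condition.** For small $\varepsilon$, Theorem 2 is near-optimal only among $\beta^*$-covers, since Lemma 1 is only a sufficient condition for completeness. The factor $(2+2/\varepsilon)^d$ remains in the bound, so the result does not make planning subexponential in $d$.
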